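\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\Lv}{\hat{\mathcal{L}}_{\mathrm{var}}}
\newcommand{\Lr}{\hat{\mathcal{L}}_{\mathrm{reg}}}
\newcommand{\out}{\Phi_{\mathrm{out}}}
\newcommand{\pto}{\stackrel{p}{\to}}

\title{Variational PU Minimizers over ReLU Networks:\\ A Sharp Consistency Threshold and the Cost of MixUp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational learning from positive and unlabeled data (VPU) avoids class prior estimation by minimizing a scale-invariant loss, plus a regularizer of weight $\lambda$, and normalizing the maximum of the classifier to one. It was stated to be consistent for well-specified models as $\lambda\to0$. We determine how far this holds for global minimizers over one-hidden-layer ReLU networks with unbounded weights and width $8\le K\le N^{1-\delta}$. We assume that both samples have size of order $N$, the features have a positive density on a cube, an anchor set exists, and half of the units can represent the log-posterior. If $\lambda\ll K\log N/N$, the classifier collapses to zero. If $K\log N/N\ll\lambda\ll1$, the minimizer approaches a multiple of the Bayesian classifier, and the MixUp regularizer chooses the multiple. We compute the exact worst-case excess risk of this limit. It is about $0.80$ at the published mixing parameter and exceeds $0.29$ at every mixing parameter. No schedule $\lambda\to0$ is consistent on all such problems, even with a final rescaling. A one-sided version of MixUp is consistent on all of them if and only if its vanishing weight satisfies $\lambda\gg K\log N/N$.
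\end{abstract}

\section{Introduction}

Positive-unlabeled (PU) learning builds a binary classifier when no negative example has been verified. If the labeled points are a random sample of the positive class, the data determine the Bayesian classifier $\Phi^*(x)=\mathbb P(y=+1|x)$ up to one factor, the class prior $\pi_P$ \cite{elkan}. Risk estimators \cite{duplessis,kiryo} take this factor as an input. It can be estimated separately when some region, called an anchor set, contains only positives \cite{scott,garg}.

Chen, Liu, Wang, Zhao and Wu \cite{vpu} proposed to remove the separate step. Their method, VPU, is built on the loss
\begin{equation}\label{eq:var}
\mathcal L_{\mathrm{var}}(\Phi)=\log\E_{\text{unlabeled}}[\Phi(x)]-\E_{\text{labeled}}[\log\Phi(x)],
\end{equation}
whose minimizers are the positive multiples of $\Phi^*$. Given an anchor set, the condition $\max\Phi=1$ singles out $\Phi^*$. Against overfitting, VPU adds a MixUp \cite{mixup} term of weight $\lambda$. Theorem 6 of \cite{vpu} states that, for a parametric model containing $\Phi^*$, the solution converges to $\Phi^*$ as the samples grow and $\lambda\to0$.

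\paragraph{Problems of the free scale}
A network can meet the condition $\max\Phi=1$ with one narrow spike. If the spike covers labeled points only, it also lowers the empirical loss, and the gain grows as the rest of $\Phi$ shrinks. Four spare ReLU units are enough to build it. The anchor then gives no lower bound on the scale of $\Phi$, and only the regularizer resists shrinkage. This raises two questions: how large must $\lambda$ be, and does the regularizer select the right scale?

\paragraph{Contributions}
We answer both questions for global minimizers over well-specified ReLU networks of width $K$, with unbounded weights and half of the units to spare. The two sample sizes are of order $N$, and the data have full support on a cube and an anchor set (Section \ref{sec:setting}). Put $\lambda_*=K\log N/N$.
\begin{itemize}
\item If $\lambda\ll\lambda_*$, the output tends to zero on every such problem. This holds for a general class of output regularizers (Theorem \ref{thm:collapse}).
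\item If $\lambda_*\ll\lambda\ll1$ and the regularizer penalizes small outputs at least logarithmically, the minimizer approaches $c\Phi^*$, where $c\le1$ minimizes the regularizer along this ray (Theorem \ref{thm:scale}). In effect, the regularizer sets the class prior to $c\pi_P$.
\item For MixUp we find the exact worst-case excess risk of this limit (Theorem \ref{thm:exact}). Dividing by the largest training output does not restore consistency (Theorem \ref{thm:rescale}).
\item For a one-sided MixUp term, and for the margin term in the supplement of \cite{vpu}, a vanishing weight is consistent exactly when $\lambda/\lambda_*\to\infty$. No regularizer in our class allows a smaller weight (Theorem \ref{thm:iff}).
\end{itemize}
Table \ref{tab} collects the results. In particular, Theorem 6 of \cite{vpu} fails as stated for eight hidden units in one dimension, however slowly $\lambda$ tends to zero.

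\begin{table}[h]
\centering
\caption{Limits of the VPU minimizer in the setting of Section \ref{sec:setting}. The last column shows whether some schedule $\lambda\to0$ is consistent on every admissible problem.}\label{tab}
\begin{tabular}{lccc}
\toprule
Regularizer & $\lambda\ll\lambda_*$ & $\lambda_*\ll\lambda\ll1$ & Consistency\\
\midrule
None, or MixUp with squared error & $0$ & $0$ & $\times$\\
MixUp with squared log error (default in \cite{vpu}) & $0$ & $c\Phi^*$ & $\times$\\
Margin & $0$ & $\Phi^*$ & $\checkmark$\\
One-sided MixUp & $0$ & $\Phi^*$ & $\checkmark$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem setting and notations}\label{sec:setting}

Features lie in $\cX=[0,1]^d$, with $d$ fixed, and have density $f$. The class prior is $\pi_P=\E_f[\Phi^*]$, and the positive class has density $f_P=\Phi^*f/\pi_P$. We write $\cR(\Phi)$ for the misclassification rate of the rule that predicts $+1$ when $\Phi(x)\ge1/2$. The model is
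\[
\cF_K=\Big\{\Phi=\min\{1,e^{h}\}:\ h(x)=a_0+\sum_{j=1}^Ka_j(w_j\cdot x+b_j)_+\Big\},
\]
with unrestricted real weights. The clipped exponential lets the model reach the value $1$, as an anchor set requires.

\begin{assumption}\label{as:sample}
The labeled set $\cP$ and the unlabeled set $\cU$ are independent i.i.d.\ samples from $f_P$ and $f$, of sizes $M$ and $N$. As $N\to\infty$, the ratio $M/N$ stays between two positive constants, and the width $K=K_N$ satisfies $8\le K\le N^{1-\delta}$ for a fixed $\delta\in(0,1)$.
\end{assumption}

\begin{assumption}\label{as:problem}
The density $f$ is positive almost everywhere on $\cX$. The anchor set $\mathcal A=\{\Phi^*=1\}$ has positive probability. On $\cX$, the function $\log\Phi^*$ is a network $h$ with at most $K/2$ units, for all large $N$.
\end{assumption}

Assumption \ref{as:sample} is in force throughout, and it allows a constant width. A pair $(f,\Phi^*)$ that does not depend on $N$ and satisfies Assumption \ref{as:problem} is an \emph{admissible problem}. For constant $K$, such a problem meets all hypotheses of \cite[Theorem 6]{vpu}.

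Fix $\alpha>0$. Draw $x'\sim f_P$, $x''\sim f$ and $\gamma\sim\mathrm{Beta}(\alpha,\alpha)$ independently, and put $\tilde x=\gamma x'+(1-\gamma)x''$. A \emph{regularizer} is a functional
\[
\mathcal L_{\mathrm{reg}}(\Phi)=\E\big[\ell\big(\gamma,\Phi(x'),\Phi(x''),\Phi(\tilde x)\big)\big],
\]
where $\ell$ is continuous on $[0,1]\times(0,1]^3$ and, for a constant $C_\ell$,
\begin{equation}\label{eq:growth}
0\le\ell(\gamma,z',z'',\tilde z)\le C_\ell\big(1+\log^2\min\{z',z'',\tilde z\}\big).
\end{equation}
It is \emph{coercive} if there are $c_\ell,z_0>0$ such that $\ell\ge c_\ell\log(1/z)$ whenever $\gamma\ge1/2$ and $z=\max\{z',z'',\tilde z\}\le z_0$. With the guessed label $\tilde\Phi=\gamma+(1-\gamma)z''$ and a constant $\omega>0$, our examples are
\begin{align*}
\ell_{\mathrm{mix}}&=(\log\tilde\Phi-\log\tilde z)^2,&
\ell_{\mathrm{mse}}&=(\tilde\Phi-\tilde z)^2,\\
\ell_{\mathrm{margin}}&=\log\big(1+\omega(1-z')/z'\big),&
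\ell_{+}&=\big(\max\{0,\log\tilde\Phi-\log\tilde z\}\big)^2.
\end{align*}
The first three appear in \cite{vpu}, where the default is $\ell_{\mathrm{mix}}$ with $\alpha=0.3$. All but $\ell_{\mathrm{mse}}$ are coercive.

The training objective is $\hL=\Lv+\lambda\Lr$ with $\lambda=\lambda_N\ge0$. Hats mean that $f_P$ and $f$ are replaced by the empirical distributions, while the expectation over $\gamma$ is kept. There are two ways to normalize.
\begin{itemize}
\item \emph{Constrained VPU} \cite[Eq.~(7)]{vpu} outputs a minimizer $\out=\hat\Phi$ over $\cF_K$ subject to $\max\Phi=1$. The maximum may be taken over $\cX$ or over $\cP\cup\cU$.
\item \emph{Rescaled VPU} finds a minimizer $\hat\Phi$ over $\cF_K$, with or without the constraint $\max_\cX\Phi=1$. As in the last step of \cite[Algorithm 1]{vpu}, it outputs $\out=\min\{1,\hat\Phi/\max_{\cP\cup\cU}\hat\Phi\}$.
\end{itemize}
The infimum need not be attained or finite. By a minimizer we therefore mean any measurable feasible choice with $\hL(\hat\Phi)\le\max\{\inf\hL,-N\}+1/N$. A method is \emph{consistent} if $\E_f|\out-\Phi^*|\pto0$ on every admissible problem.

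\section{Limits of variational PU learning}

\subsection{Collapse under weak regularization}

Sort the data by their first coordinate. The sorted list contains many runs of order $\log N$ labeled points with no unlabeled point among them. A network can equal $1$ on order $K$ such runs and $c\Phi^*$ at all other sample points. This lowers $\Lv$ by order $\lambda_*\log(1/c)$, where
\[
\lambda_*=K\log N/N.
\]
We show that no network gains more than this order, with $1/c$ replaced by the ratio of its largest to its mean output. The two bounds give our first theorem.\footnote{The proofs are in the Supplementary Material.}

\begin{thm}\label{thm:collapse}
Take any regularizer, any admissible problem and either normalization. If $\lambda/\lambda_*\to0$, then
\[
\E_f[\out]\pto0\qquad\text{and}\qquad\cR(\out)\pto\pi_P.
\]
If $\ell$ is bounded, the same holds for every bounded sequence $\lambda$.
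\end{thm}

The last statement applies to $\ell_{\mathrm{mse}}$. It confirms the concern in \cite{vpu} that a bounded penalty is too weak.

\subsection{The scale selected by the regularizer}

Define the \emph{profile} of the regularizer and its set of minimizers by
\[
S(c)=\mathcal L_{\mathrm{reg}}(c\Phi^*),\qquad\cC=\operatorname*{arg\,min}_{0<c\le1}S(c).
\]
For a coercive regularizer, $S$ is continuous and diverges at zero, so $\cC$ is nonempty and compact.

\begin{thm}\label{thm:scale}
Take a coercive regularizer and an admissible problem. If $\lambda\to0$ and $\lambda/\lambda_*\to\infty$, then the minimizer, with either constraint or with none, satisfies
\[
\min_{c\in\cC}\E_f\big|\hat\Phi-c\Phi^*\big|\pto0.
\]
\end{thm}

The set $\cC$ does not depend on $\lambda$. Hence the effect of the regularizer on the scale persists as its weight vanishes.

\begin{rem}
The proofs of Theorems \ref{thm:collapse} and \ref{thm:scale} allow $\lambda$ to depend on the data, provided that its conditions hold in probability. They also apply, with $\lambda_*=\log N/N$, to a fixed deep ReLU architecture that represents $\log\Phi^*$ with four unused units in the first hidden layer and one in each later hidden layer. These units carry one spike, and the finite pseudo-dimension of the architecture \cite{bartlett} replaces the pattern count in Section \ref{sec:dev}.
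\end{rem}

\subsection{Comparison with related work}

The proof of \cite[Theorem 6]{vpu} appeals to \cite[Theorem 2.1]{newey}, which needs a compact parameter set and uniform convergence of the objective. Our results do not contradict a version with those hypotheses added. They identify what happens without them.

It is known that flexible models can drive empirical PU and density ratio losses far below their population values \cite{kiryo,kato}, and that the free constant in the Donsker--Varadhan objective can drift during training \cite{choi}. The closest result to Theorem \ref{thm:collapse} is due to Banzato, Drton, Saraf-Poor and Shi \cite{banzato}. For the loss (\ref{eq:var}) with a log-linear model and a norm penalty, they find the sample-dependent weight above which a minimizer exists. Our threshold concerns consistency, applies to networks of growing width, and has an explicit order. The logarithmic length of runs is the classical phenomenon of Erd\H os and R\'enyi \cite{erdos}.

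Guo, Mao and Zhang \cite{guo} observed that mixed labels can conflict with true ones. Chidambaram et al.\ \cite{chidambaram} proved that this can make the minimizer of the MixUp loss misclassify collinear data. Our examples use the same kind of conflict. In their result MixUp is the whole objective, whereas here it causes a constant error with vanishing weight, and we determine the largest such error.

\section{Theoretical analysis}

We now ask how wrong the scale chosen by $\ell_{\mathrm{mix}}$ can be. Define
\[
D=-\E[\log2\gamma],\qquad A=\E\Big[\frac{2\gamma\log(1+\gamma)}{1+\gamma}\Big],\qquad B=\E\Big[\frac{2\gamma}{1+\gamma}\Big],\qquad\pi_\alpha=\frac{D}{D+A}.
\]
All four numbers are positive. Put
\[
m_\alpha(s)=\min\Big\{1,\frac{D-\log s}{D+A-(1-B)\log s}\Big\},\qquad W(\alpha)=\max_{1/2\le s\le1}(2s-1)\,m_\alpha(s).
\]

\begin{thm}\label{thm:exact}
Consider constrained VPU with $\ell_{\mathrm{mix}}$, where $\lambda\to0$ and $\lambda/\lambda_*\to\infty$.
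\begin{enumerate}
\item[(i)] On every admissible problem, $\cR(\hat\Phi)-\cR(\Phi^*)\le W(\alpha)+o_p(1)$.
\item[(ii)] For every $w<W(\alpha)$ there is a problem, admissible whenever $K$ exceeds a constant depending on $w$ and $\alpha$, on which $\cR(\hat\Phi)-\cR(\Phi^*)\ge w$ with probability tending to one.
\end{enumerate}
Moreover, $W(\alpha)>0.29$ for all $\alpha>0$, $W(\alpha)=\pi_\alpha$ for $\alpha\le1/2$, and $\pi_{0.3}>0.76$.
\end{thm}

Dividing $c\Phi^*$ by its maximum gives back $\Phi^*$, so one may hope that rescaling removes the error. It does not in general. MixUp can lift the network close to $1$ in a sparsely populated region, and one training point there is enough to defeat the rescaling.

\begin{thm}\label{thm:rescale}
Consider VPU with $\ell_{\mathrm{mix}}$, either normalization, and a deterministic schedule with $\lambda\to0$ and $\lambda/\lambda_*\to\infty$. For every $p\in(0,\pi_\alpha)$ and $\eta>0$ there is an admissible problem, with two units in $\log\Phi^*$, anchor mass at least $p$ and $\cR(\Phi^*)\le\eta$, such that
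\[
\limsup_{N\to\infty}\mathbb P\big(\cR(\out)\ge p\big)=1.
\]
For constrained VPU the problem does not depend on the schedule, and the $\limsup$ is a limit.
\end{thm}

The error arises because $\ell_{\mathrm{mix}}$ also penalizes outputs that exceed the guessed label. Removing this half of the penalty gives $\ell_+$, which is consistent over the widest possible range of vanishing weights.

\begin{thm}\label{thm:iff}
Let $\lambda\to0$ be deterministic, and use either normalization.
\begin{enumerate}
\item[(i)] If $\lambda/\lambda_*\not\to\infty$, then VPU is not consistent with any regularizer.
\item[(ii)] With $\ell_+$ or $\ell_{\mathrm{margin}}$, VPU is consistent if and only if $\lambda/\lambda_*\to\infty$.
\item[(iii)] With $\ell_{\mathrm{mix}}$ or $\ell_{\mathrm{mse}}$, VPU is not consistent.
\end{enumerate}
\end{thm}

For $\ell_{\mathrm{margin}}$ with $\omega=1$, the objective is just (\ref{eq:var}) with its second term multiplied by $1+\lambda$. In this case we also obtain a rate.

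\begin{prop}\label{prop:rate}
Use $\ell_{\mathrm{margin}}$ with $\omega=1$ and $\lambda=\sqrt{\lambda_*}$. On every admissible problem, the minimizer, with either constraint or with none, satisfies $\E_f[(\hat\Phi-\Phi^*)^2]=O_p(K\log N/N)$.
\end{prop}

\section{Example}\label{sec:example}

The problems in Theorem \ref{thm:rescale} have two clusters and depend only on the first coordinate $x_1$. For small $\epsilon>0$, let $\Phi^*=\epsilon^3$ for $x_1\le\epsilon$ and $\Phi^*=1$ for $x_1\ge2\epsilon$, with $\log\Phi^*$ linear in between. For a background $b:[0,1]\to[0,\epsilon^2]$, put
\begin{equation}\label{eq:example}
f_b(x)=\frac{1-p-\int b}{\epsilon}\,1\{x_1\le\epsilon\}+\frac p\epsilon\,1\{x_1\ge1-\epsilon\}+b(x_1).
\end{equation}
The left cluster is almost purely negative, the right one is purely positive, and the Bayes error is at most $2\epsilon^3$.

Take $b\equiv\epsilon^2$. Points between the clusters are positive, so the variational loss gives them the same output $c$ as the right cluster. MixUp assigns them the label $\gamma$, approximately, and the geometric mean of $\gamma$ is below $1/2$. If $p<\pi_\alpha$ and $\epsilon$ is small, this pulls $c$ below $1/2$, and the limit $c\Phi^*$ labels every point negative. At $\alpha=0.3$, numerical evaluation gives $D\approx1.269$, $A\approx0.315$ and $\pi_\alpha\approx0.80$. Thus the failure includes balanced classes, and the error can approach $80\%$.

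\section{Conclusion}

For ReLU networks with spare units, the variational loss identifies the shape of the Bayesian classifier, and the regularizer determines its scale. Under Assumptions \ref{as:sample} and \ref{as:problem}, consistency needs $\lambda\gg K\log N/N$. A vanishing weight in this range suffices for one-sided MixUp, while two-sided MixUp leaves the constrained minimizer with worst-case excess risk $W(\alpha)$.

These results concern global minimizers of the full-sample objective with unbounded weights. They do not describe early stopping or weight decay, and they do not conflict with the benchmark results in \cite{vpu}. We have not determined the threshold for $M\ll N$.

\section*{Broader Impact}

A classifier of the form $c\Phi^*$ ranks instances perfectly and has the best possible population variational loss, yet it may miss every positive. Users who apply PU learning to screening should therefore check the scale separately from ranking metrics and from that loss.

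\appendix
\part*{Supplementary Material}

\section{Analysis of the empirical objective}

We write $\mu[\psi]=\int\psi\,\mathrm d\mu$ and identify densities with measures. The empirical measures are $\hat f$ and $\hat f_P$. The symbol $\hat\E$ averages over $(x',x'')\in\cP\times\cU$ and over $\gamma$. The laws of $\tilde x$ under $\E$ and $\hat\E$ are $g$ and $\hat g$. The measure $g$ has a density, which is bounded if $f$ is. We abbreviate the integrand of the regularizer by $\ell(\Phi)$ and put $\phi_0=\min_\cX\Phi^*>0$. A set $I\subset[0,1]$ also denotes the slab $\{x:x_1\in I\}$. ``With high probability'' (w.h.p.) means with probability tending to one.

Since $\Lv(\Phi^*)\ge\log\phi_0$, every upper bound on $\inf\hL$ used below exceeds $-N$ for large $N$. It therefore bounds $\hL(\hat\Phi)$ up to $1/N$.

\subsection{Uniform deviations}\label{sec:dev}

Fix measurable functions $w:\cX\to[0,1]$ and $v:\cX\to(0,\infty)$, and a nondecreasing left-continuous $\chi:(0,\infty)\to[-1,1]$. Consider the class
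\[
\mathcal G=\{w\cdot\chi(\theta\Phi/v):\ \Phi\in\cF_K,\ \theta>0\}.
\]
Up to sign, such classes include the indicators of $\{\Phi/v>s\}$ and of $\{\Phi/v\le s\}$, intersected with a fixed set.

\begin{prop}\label{prop:dev}
For each $\eta>0$ there is a constant $C$, depending only on $\eta$, $d$ and the bounds on $M/N$, with the following property. Let $\mu_n$ be the empirical measure of $n\in\{M,N\}$ independent draws from any distribution $\mu$. For large $N$, with probability at least $1-1/N$,
\[
|\mu_n[\psi]-\mu[\psi]|\le\eta\,\mu[\psi^2]+C\lambda_*\qquad\text{for all }\psi\in\mathcal G.
\]
Consequently $\hat f-f$, $\hat f_P-f_P$ and $\hat g-g$ tend to zero in probability, uniformly over $\mathcal G$ and over the sampling distributions.
\end{prop}

\begin{proof}
We first count the patterns $(1\{\psi(x^i)>y_i\})_{i\le m}$ on $m$ given pairs $(x^i,y_i)$. Each nonconstant entry has the form $1\{\theta\Phi(x^i)>e^{u_i}\}$. This is the conjunction of $\log\theta>u_i$ and $\log\theta+h(x^i)>u_i$. Recall that $m$ affine functions of $q$ parameters have at most $(m+1)^q$ positivity patterns. The units therefore have at most $(m+1)^{K(d+1)}$ activation patterns. Given one of these, $\log\theta+h(x^i)$ is linear in the $K(d+1)+1$ quantities $a_jw_j$, $a_jb_j$ and $a_0+\log\theta$. In total there are at most $(m+1)^V$ patterns, with $V=2K(d+1)+2$.

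Suppose that $J$ members of $\mathcal G$ are pairwise more than $u$ apart in $L^1(\nu)$, for a probability measure $\nu$. A random pair from $\nu\times\mathrm{Unif}[-1,1]$ separates two given members with probability above $u/2$. Hence some set of $\lceil4\log J/u\rceil$ pairs separates all of them, and $J\le(4\log J/u+2)^V$. Using $\log J\le2VJ^{1/(2V)}$ gives $J\le(8V/u+2)^{2V}$. Thus all $L^1$ covering numbers of $\mathcal G$ at radii $u\ge N^{-2}$ are $N^{O(V)}$.

Take a $1/N$-net of $\mathcal G$ in $L^1(\mu)$. Bernstein's inequality and a union bound give the claim on the net. To extend it we use \cite[Theorem 11.6]{gyorfi} with $\epsilon=1/3$: for a class $\mathcal H$ with values in $[0,2]$, covering numbers $\mathcal N$, and $a>0$,
\[
\mathbb P\big(\exists\varphi\in\mathcal H:\ \mu_n[\varphi]>2\mu[\varphi]+a/2\big)\le4\sup_\nu\mathcal N\big(a/15,\mathcal H,L^1(\nu)\big)\,e^{-an/240}.
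\]
Apply this to $\{|\psi-\psi'|:\psi,\psi'\in\mathcal G\}$, with $a$ a large multiple of $\lambda_*$. Replacing $\psi$ by its nearest net point then changes $\mu_n[\psi]$, $\mu[\psi]$ and $\mu[\psi^2]$ by $O(\lambda_*)$. This proves the inequality.

Since $\lambda_*\to0$ and $\eta$ is arbitrary, the expected uniform deviation tends to zero. Finally, match $\min\{M,N\}$ labeled and unlabeled points at random and draw a fresh $\gamma$ for each pair. This gives an i.i.d.\ sample from $g$, whose empirical measure has conditional mean $\hat g$ given the data. Jensen's inequality gives the claim for $\hat g$.
\end{proof}

\subsection{How much a network can gain}

For $\Phi\in\cF_K$ define
\[
\Delta(\Phi)=\Lv(\Phi^*)-\Lv(\Phi),\qquad r(\Phi)=\frac{\hat f[\Phi]}{\max_{\cP\cup\cU}\Phi},\qquad\hat c=\frac{\hat f[\Phi]}{\hat f[\Phi^*]},\qquad\rho=\frac{\Phi}{\hat c\,\Phi^*}.
\]
Let $\bar\rho$ be $\rho$ clipped to $[1/2,2]$, and put $Z(\Phi)=f_P[(\bar\rho-1)^2]$.

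\begin{prop}\label{prop:upper}
There is a constant $C_0$, depending only on $d$ and the bounds on $M/N$, such that for any $f$ and any $\Phi^*\ge\phi_0>0$, with probability $1-O(1/N)$,
\[
\Delta(\Phi)\le-\frac{Z(\Phi)}{20}+\frac{C_0\lambda_*}{\pi_P}\Big(2+\log\frac1{\phi_0r(\Phi)}\Big)\qquad\text{for all }\Phi\in\cF_K.
\]
\end{prop}

\begin{proof}
Put $\hat Q[\psi]=\hat f[\Phi^*\psi]/\pi_P$ and $\kappa=C_0\lambda_*/\pi_P$. Apply Proposition \ref{prop:dev} to $\hat f_P$ with $w=1$, and to $\hat f$ with $w=\Phi^*$, noting that $f[(\Phi^*\psi)^2]\le\pi_Pf_P[\psi^2]$. For large $C_0$, both $\hat f_P[\psi]$ and $\hat Q[\psi]$ lie within $f_P[\psi^2]/100+\kappa/3$ of $f_P[\psi]$. This holds for all $\Phi$ and all $\psi$ of the forms $\log\bar\rho$, $\bar\rho-1$, $1\{\rho>s\}$ and $1\{\rho\le s\}$. For each such level set $E$ it follows that
\begin{equation}\label{eq:level}
\hat f_P(E)\le2\hat Q(E)+\kappa,\qquad\hat Q(E)\le2\hat f_P(E)+\kappa.
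\end{equation}
By the definitions, $\Delta(\Phi)=\hat f_P[\log\rho]$ and $\hat Q[\rho-1]=0$. Therefore
\begin{align*}
\Delta(\Phi)={}&\hat f_P[\log\bar\rho]-\hat Q[\bar\rho-1]\\
&+\int_2^\infty\Big(\frac{\hat f_P(\rho>s)}s-\hat Q(\rho>s)\Big)\mathrm ds+\int_0^{1/2}\Big(\hat Q(\rho\le s)-\frac{\hat f_P(\rho\le s)}s\Big)\mathrm ds.
\end{align*}
On $[1/2,2]$ we have $\log z-z+1\le-(z-1)^2/8$ and $|\log z|\le2|z-1|$. So the first line is at most $(-1/8+5/100)Z+2\kappa/3$. By (\ref{eq:level}) the first integrand is at most $\kappa/s$. It vanishes for $s\ge1/(\phi_0r)$, because this number bounds $\rho$ on the sample. The second integrand is at most $\kappa$. Adding the three bounds proves the claim.
\end{proof}

The next proposition shows that the logarithmic term is attained.

\begin{prop}\label{prop:spike}
Take an admissible problem and an interval $I$ of positive length on which $\Phi^*\ge\phi_1>0$. Put $c_0=\delta/128$. W.h.p.\ there is, for every $c\in(0,1]$, a network $\Psi_c\in\cF_K$ with
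\[
\max_\cP\Psi_c=1,\qquad\Psi_c\ge c\Phi^*,\qquad f(\Psi_c\ne c\Phi^*)\le\lambda_*,\qquad\Delta(\Psi_c)\ge\frac{c_0\phi_1\lambda_*}{\pi_P}\log\frac1c.
\]
\end{prop}

\begin{proof}
Inside $I$ choose order $N/\log N$ disjoint open intervals, each of $f$-mass $q=\delta\log N/(4N)$. Call one \emph{good} if it contains no unlabeled point and at least $Mq\phi_1/(2\pi_P)$ labeled points. For large $N$, the first event has probability $(1-q)^N\ge N^{-\delta/2}$. The second has probability at least $1/2$ by Chebyshev's inequality, since the interval has $f_P$-mass at least $q\phi_1/\pi_P$.

Multinomial counts are negatively associated \cite{joag}, and the two samples are independent. So the events of being good are pairwise nonpositively correlated. The number of good intervals thus has variance at most its mean, and its mean is at least of order $N^{1-\delta/2}/\log N\gg K$. W.h.p.\ we can pick $\lfloor K/8\rfloor\ge K/16$ good intervals.

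For each of them, four units form a trapezoid $T_j(x_1)\in[0,1]$ that vanishes outside the interval and equals $1$ at its labeled points. Put
\begin{equation}\label{eq:spike}
\Psi_c=\min\Big\{1,\ \exp\Big(\log c+\log\Phi^*+\log\frac1{c\phi_0}\sum_jT_j\Big)\Big\}.
\end{equation}
This uses at most $K$ units and has the first three properties. As $\Psi_c=c\Phi^*$ on $\cU$,
\[
\Delta(\Psi_c)=\hat f_P\Big[\log\frac{\Psi_c}{c\Phi^*}\Big]\ge\frac K{16}\cdot\frac{q\phi_1}{2\pi_P}\log\frac1c.\qedhere
\]
\end{proof}

The network $\Psi_c$ is feasible under each of the constraints. One may always take $I=[0,1]$ and $\phi_1=\phi_0$.

\subsection{Analysis of the regularizer}

For Theorem \ref{thm:rescale} we need a slightly wider setting, which is used in this subsection. The posterior $\Phi^*\ge\phi_0$ is fixed, but the feature density $f_N$ may vary, with $f_N\to f$ in $L^1$. The limit $f$ is positive almost everywhere on a fixed set $H\subset\cX$ and zero elsewhere. Population quantities refer to $f$. We assume that $f(\mathcal A)>0$ and $p_0=\mathbb P(\gamma\ge1/2,\ \tilde x\in H)>0$, and we put
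\[
S_H(c)=\E[\ell(c\Phi^*);\ \tilde x\in H].
\]
The uniform convergence in Proposition \ref{prop:dev} still holds with limits $f$, $f_P$ and $g$. Both $f_P$ and $g(\cdot\cap H)$ are absolutely continuous with respect to $f$. An admissible problem is the case $f_N=f$, $H=\cX$.

\begin{prop}\label{prop:cont}
Let $\Phi_N\in\cF_K$ and $c_N\in(0,1]$ be random, with $1/c_N=O_p(1)$ and $f[|\Phi_N-c_N\Phi^*|]\pto0$. Then
\[
\hat\E[\ell(\Phi_N);\ \tilde x\in H]\ge S_H(c_N)-o_p(1).
\]
If also $\Phi_N\ge c_N\Phi^*$, the left side equals $S_H(c_N)+o_p(1)$.
\end{prop}

\begin{proof}
We may assume that $c_N$ is bounded below by a positive constant. For $\eta\in(0,1/2)$, let $E$ be the set where $\Phi_N/(c_N\Phi^*)\notin(1-\eta,1+\eta]$. Then $f(E)\pto0$. By absolute continuity and Proposition \ref{prop:dev}, $\hat f(E)+\hat f_P(E)+\hat g(E\cap H)\pto0$.

If none of $x',x'',\tilde x$ lies in $E$, then $|\ell(\Phi_N)-\ell(c_N\Phi^*)|$ is uniformly small with $\eta$, by uniform continuity on compact sets. On the remaining triples, $\ell(c_N\Phi^*)$ is bounded and $\ell(\Phi_N)$ is nonnegative. The latter is also bounded if $\Phi_N\ge c_N\Phi^*$.

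It remains to note that $\hat\E[\ell(c\Phi^*);\tilde x\in H]\pto S_H(c)$. For each $c$ this is a bounded two-sample average with variance $O(1/N)$, and equicontinuity makes the convergence uniform on compact subsets of $(0,1]$.
\end{proof}

\begin{prop}\label{prop:select}
Let $\ell$ be coercive, $\lambda\to0$ and $\lambda/\lambda_*\to\infty$. Suppose that $\hL(\hat\Phi)\le\Lv(\Phi^*)+\lambda(\sigma+o_p(1))$ for a constant $\sigma$. Then there are random $c_N\in(0,1]$ with $1/c_N=O_p(1)$ and $f[|\hat\Phi-c_N\Phi^*|]\pto0$, such that
\[
S_H(c_N)+\hat\E[\ell(\hat\Phi);\ \tilde x\notin H]\le\sigma+o_p(1).
\]
\end{prop}

\begin{proof}
Put $\tau=-\log\hat f[\hat\Phi]\ge0$, so that $r(\hat\Phi)\ge e^{-\tau}$. Proposition \ref{prop:upper} gives, with $Z$ computed under $f_N$,
\begin{equation}\label{eq:basic}
\frac{Z(\hat\Phi)}{20\lambda}+\Lr(\hat\Phi)\le\sigma+o_p(1)(1+\tau).
\end{equation}
We first show that $\tau=O_p(1)$. The set $E=\{\hat\Phi>e^{-\tau/2}\}$ has $\hat f(E)\le e^{-\tau/2}$ by Markov's inequality, so $f(E)\le e^{-\tau/2}+o_p(1)$. By absolute continuity and Proposition \ref{prop:dev}, there is a constant $\tau_0\ge2\log(1/z_0)$ for which the following holds w.h.p. If $\tau\ge\tau_0$, then the triples with $\gamma\ge1/2$, $\tilde x\in H$ and $x',x'',\tilde x\notin E$ have empirical mass at least $p_0/2$. In that case coercivity gives $\Lr(\hat\Phi)\ge c_\ell p_0\tau/4$, and (\ref{eq:basic}) bounds $\tau$.

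Now (\ref{eq:basic}) yields $\Lr(\hat\Phi)\le\sigma+o_p(1)$ and $Z(\hat\Phi)\pto0$. Since $f_N\to f$ and $f\le f_P/\phi_0$, the function $\rho$ tends to $1$ in $f$-measure. Also $e^{-\tau}\le\hat c\le1/\phi_0$, so $f[|\hat\Phi-\hat c\Phi^*|]\pto0$. This last quantity is at least $(\hat c-1)f(\mathcal A)$, so $\hat c\le1+o_p(1)$. Take $c_N=\min\{\hat c,1\}$ and apply Proposition \ref{prop:cont}.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{thm:collapse}}

Compare $\hat\Phi$ with $\Psi=\Psi_{e^{-t}}$, where $t\ge0$. Since $\ell\ge0$, Propositions \ref{prop:upper} and \ref{prop:spike} give w.h.p.
\begin{equation}\label{eq:compare}
C_0\Big(2+\log\frac1{\phi_0r(\hat\Phi)}\Big)\ge c_0\phi_1t-\pi_P\frac\lambda{\lambda_*}\Lr(\Psi)-1.
\end{equation}
By (\ref{eq:growth}),
\begin{equation}\label{eq:cost}
\Lr(\Psi)\le C_\ell\big(1+(t-\log\phi_0)^2\big).
\end{equation}
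If $\lambda/\lambda_*\to0$, taking $t$ fixed but arbitrarily large shows that $r(\hat\Phi)\pto0$. If $\ell$ and $\lambda$ are bounded, take $t=T/\lambda_*$ with a large constant $T$. The right side of (\ref{eq:compare}) then diverges, with the same conclusion.

Under either normalization, $\out\le\min\{1,\hat\Phi/\max_{\cP\cup\cU}\hat\Phi\}$. The function on the right has $\hat f$-mean $r(\hat\Phi)$. By Proposition \ref{prop:dev},
\begin{equation}\label{eq:mean}
f[\out]\le r(\hat\Phi)+o_p(1).
\end{equation}
So $f[\out]\pto0$. Hence $f(\out\ge1/2)\pto0$ and $\cR(\out)\pto\pi_P$.\qed

\subsection{Proof of Theorem \ref{thm:scale}}

Fix $c\in\cC$. W.h.p.\ $\Psi_c$ is feasible and $\Delta(\Psi_c)\ge0$. By Proposition \ref{prop:cont}, $\Lr(\Psi_c)\pto S(c)$. Since $1/N=o(\lambda)$, Proposition \ref{prop:select} applies with $H=\cX$ and $\sigma=\min S$. It gives $S(c_N)\pto\min S$. As $S$ is continuous and diverges at zero, the distance from $c_N$ to $\cC$ tends to zero in probability.\qed

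\subsection{Proof of Theorem \ref{thm:exact}}\label{sec:exact}

For $t\ge0$ and $\phi\in[0,1]$ put
\[
y_t(\phi)=\gamma e^t+(1-\gamma)\phi,\qquad q_t(\phi)=\E_\gamma\Big[\gamma e^t\,\frac{\log y_t(\phi)}{y_t(\phi)}\Big].
\]
The profile of $\ell_{\mathrm{mix}}$ is
\begin{equation}\label{eq:profile}
S(e^{-t})=\E\Big[\big(\log y_t(\Phi^*(x''))-\log\Phi^*(\tilde x)\big)^2\Big].
\end{equation}
We use that $(\log y)/y$ is increasing for $y\le e$ and concave for $y\le e^{3/2}$.

\paragraph{Upper bound}
Outside the set $\{1/2\le\Phi^*\le1/(2c)\}$, the functions $c\Phi^*$ and $\Phi^*$ lie strictly on the same side of $1/2$. By Theorem \ref{thm:scale} and the compactness of $\cC$, it suffices to show for each $c=e^{-t}\in\cC$ that
\[
\mathcal E=f\big[(2\Phi^*-1)\,1\{1/2\le\Phi^*\le e^t/2\}\big]\le W(\alpha).
\]
This is clear for $t=0$. For $t>0$ the derivative of (\ref{eq:profile}) vanishes. Since $-\log\Phi^*(\tilde x)\ge0$, this implies
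\begin{equation}\label{eq:foc}
f[q_t(\Phi^*)]\le0.
\end{equation}

Suppose first that $t\le\log2$, and put $s=e^t/2$. Direct substitution gives
\begin{equation}\label{eq:ends}
q_t(0)=\log s-D,\qquad q_t(s)=A+B\log s.
\end{equation}
Here $y_t\le2$, so $q_t$ is increasing and concave on $[0,1]$. Hence
\[
q_t(\phi)\ge q_t(0)+\big(q_t(s)-q_t(0)\big)\min\{\phi/s,1\}.
\]
With (\ref{eq:foc}) this gives $f[\min\{\Phi^*/s,1\}]\le m_\alpha(s)$. For $\phi\le s$ we have $2\phi-1\le(2s-1)\phi/s$. Thus $\mathcal E\le(2s-1)m_\alpha(s)$.

Suppose next that $t>\log2$. Put $z=\gamma e^t\ge2\gamma$ and $F(\phi)=z\log y_t(\phi)/y_t(\phi)$. We claim that
\[
F(\phi)\ge(1-\phi)\log2\gamma+\phi\,\frac{2\gamma\log(1+\gamma)}{1+\gamma}.
\]
At $\phi=0$ and $\phi=1$, the left side increases with $z\ge2\gamma$ and equality holds at $z=2\gamma$. If $z\le3$, then $y_t\le4<e^{3/2}$, so $F$ is concave and the claim follows. If $z>3$, then $F\ge\frac34\log3>\log2$, while the right side is at most $\log2$. Averaging the claim and using (\ref{eq:foc}) gives $-(1-\pi_P)D+\pi_PA\le0$. Hence $\mathcal E\le\pi_P\le\pi_\alpha=m_\alpha(1)$.

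\paragraph{Lower bound}
Choose $s\in(1/2,1]$ and $0<m<m_\alpha(s)$ with $(2s-1)m>w$. Define
\begin{equation}\label{eq:ideal}
S_0(t)=(1-m)\,\E[\log^2y_t(0)]+m\,\E[\log^2y_t(s)].
\end{equation}
Then $S_0'(t)/2=(1-m)q_t(0)+mq_t(s)$, which is negative at $t=\log2s$ by (\ref{eq:ends}). On $[0,\log2]$, the function $e^{-t}q_t(\phi)=\E[\gamma(\log y_t)/y_t]$ increases with $t$. So $S_0$ is strictly decreasing on $[0,t_2]$ for some $t_2>\log2s$. If the profile (\ref{eq:profile}) is uniformly close enough to $S_0$ on $[0,t_2]$, then every $c\in\cC$ has $cs<1/2$.

To construct such a profile, take $2J$ distinct centers in $(0,1)$ and an interval of length $\epsilon$ centered at each. Let $\Phi^*=s$ on $J$ of the intervals, and $\Phi^*=\eta\in(0,1/2)$ on the others. Let $\Phi^*=1$ at distance at least $\epsilon$ from all centers, and interpolate $\log\Phi^*$ linearly. This takes $8J$ units. Spread mass $(1-\epsilon)m$ uniformly over the first group, mass $(1-\epsilon)(1-m)$ over the second, and mass $\epsilon$ over $\cX$. For small $\epsilon$ the problem is admissible when $K\ge16J$.

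The points $x'$ and $x''$ lie in the same interval with probability at most $1/J+o(1)$ as $\epsilon\to0$. If they lie in different intervals, $\tilde x_1$ has a continuous limit law, so $\Phi^*(\tilde x)=1$ with probability $1-o(1)$. The background has vanishing probability. Thus
\[
\E[\log^2\Phi^*(\tilde x)]\le(\log^2\eta)/J+o(1).
\]
Also $0\le\log y_t(\eta)-\log y_t(0)\le\log(1+\eta/\gamma)$, which tends to zero in $L^2$ with $\eta$. Choose $\eta$ small, then $J$ large, then $\epsilon$ small. By the triangle inequality in $L^2$, the profile is then as close to $S_0$ on $[0,t_2]$ as required. By Theorem \ref{thm:scale}, $\hat\Phi<1/2$ on all but an $o_p(1)$ part of the first group. The excess risk is therefore at least $(2s-1)(1-\epsilon)m-o_p(1)$, which exceeds $w$ w.h.p.\ for small $\epsilon$.

\paragraph{The constants}
We have $B\ge\E[\gamma]=1/2$. Since $(\log y)/y\le(\log2)/2$ on $[1,2]$, we also have $A\le(\log2)/2$. Taking $s=3/4$ gives
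\[
W(\alpha)\ge\frac12\cdot\frac{D+\log(4/3)}{D+\frac12\log(8/3)}\ge\frac{\log(4/3)}{\log(8/3)}>0.29.
\]
The digamma expression for $\E[\log\gamma]$ and the duplication formula give $D=\sum_{j\ge0}(-1)^j/(2\alpha+j)$. For $\alpha\le1/2$, the first two terms show that $D\ge1/2$. Then $m_\alpha(s)\le\pi_\alpha(1-2\log s)\le\pi_\alpha s^{-2}$. As $2s-1\le s^2$, we get $W(\alpha)=\pi_\alpha$. For $\alpha=0.3$, four terms give $D>1.148$, so $\pi_\alpha>0.76$.\qed

\subsection{Proof of Theorem \ref{thm:rescale}}

We use the densities (\ref{eq:example}). It is enough to obtain the error $p-o(1)$, since we may start from a slightly larger $p$.

\paragraph{Choice of parameters}
Let $S_0$ be (\ref{eq:ideal}) with $s=1$ and $m=p$. By Section \ref{sec:exact}, it is strictly decreasing on $[0,t_2]$ for some $t_2>\log2$. Fix $t_1\in(\log2,t_2)$ and $v\in(2e^{-t_1},1)$, and put $\zeta=S_0(t_1)-S_0(t_2)>0$. For small $\beta>0$ put
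\[
G_1=[1-2\beta,1-\beta],\qquad\xi=2\log^2(1-3\beta).
\]
We take $\beta$ so small that $\xi\le\min\{\zeta/4,(\log^2v)/16\}$. We claim that if $\beta$, and then $\epsilon<\beta/2$, are small enough, every background $b$ and every interval $G\subset G_1$ satisfy
\begin{align}
\E[\log^2\gamma;\ \tilde x\in G]&\le\xi\,g(G),\label{eq:gap}\\
|S_{\cX\setminus G}(e^{-t})-S_0(t)|&\le\zeta/4\qquad(0\le t\le t_2),\label{eq:close}
\end{align}
and $g(G)>0$ if $G$ has positive length $|G|$.

The densities of $x_1'$ and $x_1''$ are $O(1/\epsilon)$. The first is $O(\epsilon^2)$ outside the right cluster, and the second is $O(\epsilon^2)$ outside both clusters. So their joint density is $O(\epsilon)$, unless $x'$ is in the right cluster and $x''$ is in a cluster. For fixed $\gamma$, the pairs $(x_1',x_1'')$ with $\tilde x\in G$ have area at most $2|G|$. The low-density pairs thus contribute $O(\epsilon|G|)$ to the left side of (\ref{eq:gap}). Two points of the right cluster never mix into $G_1$. For $x'$ in the right cluster and $x''$ in the left one, $\tilde x\in G$ means that $\gamma$ lies in a subinterval of $[1-3\beta,1-\beta/2]$ of length at least $|G|$. These pairs contribute at most $\xi g(G)/2$. They also show that $g(G)\ge c_\beta|G|$, with $c_\beta>0$ independent of $\epsilon$ and $b$. This proves (\ref{eq:gap}).

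The event $\Phi^*(\tilde x)<1$ requires $x_1'<1-\epsilon$ or $\gamma\le4\epsilon$. Hence $\E[\log^2\Phi^*(\tilde x)]=O((\epsilon^2+\epsilon^\alpha)\log^2\epsilon)$. Also $\Phi^*(x'')$ tends in law to $\mathrm{Bernoulli}(p)$ as $\epsilon\to0$. As in Section \ref{sec:exact}, the profile tends to $S_0$, uniformly in $b$ and $t\le t_2$. Since $|\log y_t|\le t_2+|\log\gamma|$, removing the event $\tilde x\in G$ changes it by at most $2(t_2^2+\xi)g(G_1)$. Finally, $g(G_1)\to\mathbb P(\gamma\in G_1)$ as $\epsilon\to0$, and this is small with $\beta$. This proves (\ref{eq:close}). We also take $2\epsilon^3\le\eta$.

\paragraph{Constrained VPU}
Take $b\equiv\epsilon^2$. By (\ref{eq:close}) with $G=\emptyset$, every $c\in\cC$ is below $e^{-t_1}<1/2$. Theorem \ref{thm:scale} gives $\cR(\hat\Phi)\pto\pi_P\ge p$.

\paragraph{Rescaled VPU with one gap}
Let $b$ vanish on an interval $G\subset G_1$ of positive length and be positive elsewhere. Put $f=f_b$ and $H=\cX\setminus G$. Split $G$ into intervals $G'$ and $G''$ of positive length, with $g(G')\ge\frac34g(G)$ and $|G''|\le|G|/2$. Draw the data with feature density
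\[
f_N=f_{b+\mu_N1_{G'}},\qquad\mu_N=\sqrt{\lambda\lambda_*},
\]
so that $\lambda_*\ll\mu_N\ll\lambda$. We show that $\out<1/2$ on all but an $o_p(1)$ fraction of the right cluster.

Pairs from the right cluster show that $p_0>0$, so $S_H$ has a minimizer $c$. Let $\Psi$ be the network (\ref{eq:spike}) with one trapezoid, which vanishes off $G$ and equals $1$ on $G$ apart from end pieces of length $1/N$. Then $\Psi$ is feasible, and
\[
\Lv(\Psi)-\Lv(\Phi^*)\le\log\Big(1+\frac{\hat f(G)}{c\phi_0}\Big)=O_p(\mu_N)=o_p(\lambda).
\]
Where $\Psi(\tilde x)=1$ we have $\ell(\Psi)\le\log^2\gamma$, and the end pieces contribute $o_p(1)$. By Proposition \ref{prop:cont} and (\ref{eq:gap}), $\Lr(\Psi)\le\min S_H+\xi g(G)+o_p(1)$. Proposition \ref{prop:select} now gives $c_N$ with $f[|\hat\Phi-c_N\Phi^*|]\pto0$ and
\begin{equation}\label{eq:split}
\big(S_H(c_N)-\min S_H\big)+\hat\E[\ell(\hat\Phi);\ \tilde x\in G]\le\xi g(G)+o_p(1).
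\end{equation}
Both terms on the left are nonnegative.

The first term and (\ref{eq:close}) give $S_H(c_N)\le S_0(t_2)+\zeta/2+o_p(1)$. On the other hand, $S_H(e^{-t})\ge S_0(t_2)+3\zeta/4$ for $t\le t_1$. So $c_N<e^{-t_1}$ w.h.p.

For the second term, note that $\log^2\hat\Phi(\tilde x)\le2\ell(\hat\Phi)+2\log^2\gamma$. With (\ref{eq:gap}) and (\ref{eq:split}) this gives
\[
\hat g(G\cap\{\hat\Phi\le v\})\le\frac{4\xi g(G)}{\log^2v}+o_p(1)\le\frac{g(G)}4+o_p(1).
\]
By Proposition \ref{prop:dev}, the set $E=G'\cap\{\hat\Phi>v\}$ has $g(E)\ge g(G)/2-o_p(1)$. Since $g$ has a bounded density, the volume of $E$ is w.h.p.\ at least a positive constant. Then $f_N(E)$ is at least of order $\mu_N\gg\lambda_*$. By the inequality in Proposition \ref{prop:dev}, $E$ contains an unlabeled point w.h.p. Therefore $\out\le\hat\Phi/v$. As $c_N/v<e^{-t_1}/v<1/2$, the assertion follows.

\paragraph{A fixed problem}
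Start with $b_1=\epsilon^21_{[0,1]\setminus G_1}$ and $N_0=1$. Given $b_j$ with gap $G_j$, apply the previous step, and set
\[
b_{j+1}=b_j+\mu_{N_j}1_{G_j'},\qquad G_{j+1}=G_j''.
\]
Let $\Omega_j$ be the event that, at sample size $N_j$, we have $\out<1/2$ on all but a fraction $1/j$ of the volume of the right cluster. Choose $N_j>N_{j-1}$ so large that $\mu_{N_j}\le\epsilon^22^{-j}/N_{j-1}$ and that $\Omega_j$ has probability at least $1-1/j$ under $f_{b_{j+1}}$.

The limit $b_\infty\le\epsilon^2$ is positive almost everywhere, so $f_{b_\infty}$ gives an admissible problem. Its $L^1$ distance from $f_{b_{j+1}}$ is $O(2^{-j}/N_j)$, and the same holds for the positive densities. The laws of the two data sets at size $N_j$ thus differ by $O(2^{-j})$ in total variation. So $\mathbb P(\Omega_j)\to1$ under $f_{b_\infty}$. On $\Omega_j$ we have $\cR(\out)\ge p(1-1/j)$.\qed

\subsection{Proof of Theorem \ref{thm:iff}}

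(i) Pass to a subsequence on which $\lambda\le L\lambda_*$ for a constant $L$. Let $\Phi^*=\epsilon$ for $x_1\le1/3$ and $\Phi^*=1$ for $x_1\ge2/3$, with $\log\Phi^*$ linear in between. Let $f$ be positive with $f(x_1>1/3)=\epsilon$. This problem is admissible, with $\phi_0=\epsilon\le\pi_P\le2\epsilon$.

Apply (\ref{eq:compare}) and (\ref{eq:cost}) with $I=[2/3,1]$, $\phi_1=1$ and $t=(4C_0/c_0)\log(1/\epsilon)$. The constants $C_0$ and $c_0$ do not depend on $\epsilon$, so w.h.p.
\[
\log\frac1{\epsilon\,r(\hat\Phi)}\ge4\log\frac1\epsilon-O\big(1+L\epsilon\log^2\epsilon\big).
\]
For a small fixed $\epsilon$ this gives $r(\hat\Phi)\le\epsilon^2$. By (\ref{eq:mean}), $f[\out]\le\epsilon^2+o_p(1)$ along the subsequence, whereas $f[\Phi^*]\ge\epsilon$.

(ii) Necessity follows from (i). For sufficiency, we check that $\cC=\{1\}$. The profile of $\ell_{\mathrm{margin}}$ is strictly decreasing in $c$. For $\ell_+$, the integrand is the squared positive part of
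\[
\log\big(\gamma/c+(1-\gamma)\Phi^*(x'')\big)-\log\Phi^*(\tilde x).
\]
This expression is strictly decreasing in $c$, and it is positive when $\gamma>c$. So $S(c)>S(1)$ for $c<1$. In both cases Theorem \ref{thm:scale} gives $f[|\hat\Phi-\Phi^*|]\pto0$.

For each $\eta>0$ it follows that $f(\hat\Phi>1-\eta)\ge f(\mathcal A)-o_p(1)$. By Proposition \ref{prop:dev}, $\max_{\cP\cup\cU}\hat\Phi\pto1$. Thus rescaling does not change the limit.

(iii) By (i) we may assume that $\lambda/\lambda_*\to\infty$. For $\ell_{\mathrm{mse}}$, use Theorem \ref{thm:collapse}. For $\ell_{\mathrm{mix}}$, use Theorem \ref{thm:rescale} with $\eta<p$, together with the standard bound $\cR(\Phi)-\cR(\Phi^*)\le2f[|\Phi-\Phi^*|]$.\qed

\subsection{Proof of Proposition \ref{prop:rate}}

W.h.p.\ the sample meets $\mathcal A$, so $\Phi^*$ is feasible. Put $t=-\log\hat c$, evaluated at $\hat\Phi$. Since $\ell=-\log z'$ and $\Delta=\hat f_P[\log\rho]$,
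\[
\lambda t-(1+\lambda)\Delta(\hat\Phi)=\hL(\hat\Phi)-\hL(\Phi^*)\le1/N.
\]
We have $r(\hat\Phi)\ge\phi_0e^{-t}$. So Proposition \ref{prop:upper} gives, w.h.p.,
\[
\frac{Z}{20}+\Big(\frac\lambda{1+\lambda}-\frac{C_0\lambda_*}{\pi_P}\Big)t\le O(\lambda_*).
\]
The coefficient of $t$ is $(1+o(1))\sqrt{\lambda_*}$. If $t\ge0$, then $Z$ and $t^2$ are both $O(\lambda_*)$.

If $t<0$, then $|t|\le\log(1/\phi_0)$ and $\rho\le e^t$ on $\mathcal A$, so $t^2=O(Z)$. The display gives $Z=O(\sqrt{\lambda_*Z}+\lambda_*)$, and again $Z$ and $t^2$ are $O(\lambda_*)$.

Finally, $|\hat\Phi-\hat c\Phi^*|\le2|\bar\rho-1|/\phi_0$ and $f\le f_P/\phi_0$. Hence $f[(\hat\Phi-\Phi^*)^2]=O(Z+t^2)=O(\lambda_*)$ w.h.p.\qed

\end{document}
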